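\documentclass[a4paper]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\pow}[1]{{\sf pow}\ #1}
\newcommand{\uce}[1]{{\sf uce}\ #1}
\newcommand{\closure}[1]{\left\langle#1\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Frankl's Conjecture: The Asymptotic Size of the Smallest Uniform FC-families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  Frankl's conjecture says that a finite union-closed family with a
  nonempty member has an element lying in at least half of its sets.
  A family is an FC-family if every union-closed family containing it
  has such an element within its union. One pair is enough for this,
  and so are three suitably placed triples. We show that the least
  number of $k$-element sets that can form an FC-family is
  $(1+o(1))\,2^{k-2}/\ln k$ as $k\to\infty$. The lower bound holds for
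  every ground set and every arrangement of the sets. The matching
  construction uses $(1+o(1))\,k^2/(2\ln k)$ elements, which is also
  asymptotically optimal. In addition, for each $k\ge4$ we show that no
  finite list of FC-families accounts for all FC-families of
  $k$-element sets.
\end{abstract}

\section{Introduction}
Many computer-assisted proofs rest on a list of small configurations
that cannot occur in a minimal counterexample. The proof of the
Four-Color Theorem \cite{appel-haken,gonthier} is the best known case.
How far such a method can go depends on how small the excluded
configurations can be, and on how many of them are needed.

In this work we study these two questions for Frankl's conjecture,
according to which every finite union-closed family with a nonempty
member has an \emph{abundant} element, i.e., one that lies in at least
half of the sets. The excluded configurations are the FC-families. A
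family $F_c$ is an FC-family if every union-closed $F\supseteq F_c$ has
an abundant element in $\bigcup F_c$. Mari\'c, \v Zivkovi\'c and
Vu\v ckovi\'c \cite{mzv} verified in Isabelle/HOL that each of the
following is an FC-family: a singleton, a pair, three triples in a
5-element set, and four triples in a 7-element set. None of these has
more than four members, and one may hope for similarly short
configurations of larger sets. Let $m(k)$ denote the least number of
$k$-element sets that can form an FC-family.

\paragraph{Related work.}
Poonen \cite{poonen} characterized FC-families by weight functions.
Morris \cite{morris} classified them on five elements, and Mari\'c,
Vu\v ckovi\'c and \v Zivkovi\'c \cite{mvz} on six. Morris also
introduced the least number $FC(k,n)$ such that \emph{any} $FC(k,n)$
of the $k$-element subsets of an $n$-element set form an FC-family.
Pulaj \cite{pulaj-triples} proved that
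$FC(3,n)=\lfloor n/2\rfloor+1$ for $n\ge4$.

It is known that $m(1)=m(2)=1$ and $m(3)=3$. Results of Vaughan
\cite{vaughan} give $m(4)\le5$, and computations of Pulaj and Wood
\cite{pulaj-wood} give $m(5)\le14$ and $m(6)\le26$. For general $k$,
the best earlier bound that we know comes from Gao and Yu
\cite{gao-yu} (see also \cite[Theorem 11]{morris}). They proved that
all $k$-element subsets of a $(2k-2)$-element set form an FC-family,
so $m(k)=O(4^k/\sqrt k)$.

In the other direction, Ellis, Ivan and Leader \cite{eil} showed that
all elements of a smallest member of a union-closed family can have
frequency close to zero. Lower bounds on $FC(k,n)$ say nothing about
$m(k)$, because they exhibit one arrangement of sets that fails,
whereas here all arrangements must fail. We know of no published lower
bound on $m(k)$ that grows with $k$.

\smallskip
Our main contribution is the formula
$$m(k)=(1+o(1))\,\frac{2^{k-2}}{\ln k}\qquad(k\to\infty).$$
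The lower bound also covers non-uniform families whose members have at
least $k$ elements. The upper bound is attained on about
$k^2/(2\ln k)$ elements, and it cannot be attained on a ground set
that is smaller by a constant factor. The second contribution concerns
each fixed $k\ge4$. We construct FC-families of $k$-element sets whose
closures under unions contain no FC-family on at most a prescribed
number of elements.

Several ingredients come from elsewhere. The test families of
Lemma~\ref{lem:necessary} are those used by Morris \cite{morris};
Pulaj \cite{pulaj-cuts} showed that they do not suffice for checking a
weight function in general. Boundary edges of the cube were applied to
union-closed families by Karpas \cite{karpas}. Truncating a sum of
random signs is the usual proof of the level-one inequality (see
Talagrand \cite{talagrand}), and Lemma~\ref{lem:paths} is a variant of
Lubell's chain argument \cite{lubell}. Random $k$-element subsets of a
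set of roughly $k^2$ elements were used by Erd\H os \cite{erdos} for
property~B.

\paragraph{Background and notation.}
All sets and families are finite. The family of all subsets of $V$ is
$\pow{V}$. We abbreviate $T\cup\{y\}$ to $T+y$, $T\setminus\{y\}$ to
$T-y$, and $\max(t,0)$ to $t_+$. The indicator of an event $E$ is
$\ind{E}$. A \emph{down-set} is a family closed under taking subsets.
Besides Stirling's formula and Chebyshev's inequality, we use two
standard estimates (see \cite{mcdiarmid}).
\begin{itemize}
\item \emph{Hoeffding's inequality.} If $Z=\sum_y c_y\chi_y$, where the
  $\chi_y$ are independent uniform signs and $\sum_y c_y^2\le1$, then
  $\E e^{tZ}\le e^{t^2/2}$ and $\Pr[Z\ge t]\le e^{-t^2/2}$ for $t\ge0$.
\item \emph{McDiarmid's inequality.} If $\Phi$ is a function of $m$
  independent variables, and changing one of them changes $\Phi$ by at
  most $c$, then $\Pr[\Phi\ge\E\Phi+t]\le e^{-2t^2/(mc^2)}$ for $t\ge0$.
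\end{itemize}
Propositions are quoted from the literature. Lemmas and theorems are
proved here, without the use of a computer.

\paragraph{Outline.}
Section~\ref{sec:shares} gives one necessary and one sufficient
condition for being an FC-family. Section~\ref{sec:lower} derives the
lower bounds from the first, and Section~\ref{sec:uniform} constructs
uniform families that satisfy the second. The main results are
assembled in Section~\ref{sec:main}, and
Section~\ref{sec:conclusions} discusses what remains open.

\section{FC-families and Shares}
\label{sec:shares}

\subsection{Characterization by Weight Functions}
Throughout, $F_c$ is a nonempty family of nonempty sets, and
$U=\bigcup F_c$.

\begin{definition}
  A family $F$ is \emph{union closed} if $A\cup B\in F$ for all
  $A,B\in F$. The smallest union-closed family containing $F$ is
  denoted by $\closure{F}$. The family $F_c$ is an \emph{FC-family} if
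  for every union-closed $F\supseteq F_c$ some element of $U$ lies in
  at least $|F|/2$ members of $F$.
\end{definition}

The requirement that the element lies in $U$ is standard
\cite{vaughan,morris,mvz}. It is not written into the definition in
\cite{mzv}, but it is what the method of that paper establishes.
Without it, showing that some family is not an FC-family would mean
refuting Frankl's conjecture.

\begin{definition}
  A \emph{weight function} is a map $x\mapsto w_x$ from $U$ to the
  nonnegative reals that is not identically zero. The \emph{weight} of
  $T\subseteq U$ is $w(T)=\sum_{x\in T}w_x$, and its \emph{share} is
  $2w(T)-w(U)$. The share of a family is the sum of the shares of its
  members.

  A \emph{union closed extension} of $F_c$ is a union-closed
  $G\subseteq\pow{U}$ such that $T\cup A\in G$ for all $T\in G$ and
  $A\in F_c$. The collection of these is denoted by $\uce{F_c}$.
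\end{definition}

\begin{proposition}[Poonen \cite{poonen}]
\label{prop:poonen}
  $F_c$ is an FC-family if and only if there is a weight function for
  which every $G\in\uce{F_c}$ has a nonnegative share.
\end{proposition}

Poonen's statement concerns $\closure{F_c}\cup\{\emptyset\}$, which has
the same extensions as $F_c$ and is an FC-family exactly when $F_c$ is.
We call a weight function as in Proposition~\ref{prop:poonen}
\emph{valid}.

\subsection{A Necessary Condition}

\begin{definition}
  The \emph{link} of $x\in U$ is the family $\{A-x : x\in A\in F_c\}$.
  The down-set of all subsets of $U-x$ that contain no member of the
  link is denoted by $M_x$.
\end{definition}

\begin{lemma}
\label{lem:necessary}
  Let $w$ be valid and let $x\in U$. Then $\{S+x : S\in M_x\}$ has a
  nonpositive share. Equivalently, let $T$ be a uniformly random subset
  of $U$, let $Z$ be its share, and let $E_x$ be the event that
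  $x\in A\subseteq T$ for some $A\in F_c$. Then
  $$\E\bigl(Z\,\ind{E_x}\bigr)\ge w_x/2 .$$
\end{lemma}
\begin{proof}
  Let $G_x$ consist of all $T\subseteq U$ for which $x\notin T$ or
  $E_x$ holds. It is union closed and contains $F_c$, so
  $G_x\in\uce{F_c}$ and its share is nonnegative. The first claim
  follows because $\{S+x : S\in M_x\}$ is the complement of $G_x$, and
  $\pow{U}$ has share zero. The second follows from
  $\E(Z\,\ind{x\notin T})=-w_x/2$. \qed
\end{proof}

\subsection{A Sufficient Condition}
Our constructions will use the constant weight function, whose
validity can be established by counting edges of the cube.

\begin{definition}
  An \emph{edge} of $\pow{V}$ is a pair $(S,y)$ with $S\subseteq V$ and
  $y\in V\setminus S$. The \emph{boundary} $\partial W$ of
  $W\subseteq\pow{V}$ is the set of edges $(S,y)$ with $S\in W$ and
  $S+y\notin W$. An element $x\in U$ is \emph{expanding} if
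  $|\partial D|\ge|D|$ for every down-set $D\subseteq M_x$, where
  boundaries are taken in $\pow{(U-x)}$.
\end{definition}

\begin{example}
  For $F_c=\{\{a,b\}\}$, the family $M_a=\{\emptyset\}$ has one
  boundary edge, so $a$ is expanding. For $F_c=\{\{a,b,c\}\}$, the
  family $M_a=\{\emptyset,\{b\},\{c\}\}$ has only two, so $a$ is not.
\end{example}

The edge-isoperimetric inequality of the cube deals with all down-sets
of density at most one half.

\begin{proposition}[Harper \cite{harper}, Hart \cite{hart}]
\label{prop:iso}
  Every nonempty down-set $D\subseteq\pow{V}$ satisfies
  $|\partial D|\ge|D|\,(|V|-\log_2|D|)$.
\end{proposition}

\begin{lemma}
\label{lem:all-subfamilies}
  If $x$ is expanding, then $|\partial W|\ge|W|$ for every
  $W\subseteq M_x$.
\end{lemma}
\begin{proof}
  Put $f(W)=|W|-|\partial W|$. Among the subfamilies of $M_x$ that
  maximize $f$, let $W$ be one of the largest size. It suffices to show
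  that $W$ is a down-set.

  Fix $y\in U-x$ and identify $W$ with the pair of families
  $W_0=\{S\in W : y\notin S\}$ and $W_1=\{S-y : y\in S\in W\}$. If $g$
  is the analogue of $f$ in $\pow{(U-x-y)}$, then
  $$f(W)=g(W_0)+g(W_1)-|W_0\setminus W_1| .$$
  Checking one edge at a time shows that
  $g(W_0\cup W_1)+g(W_0\cap W_1)\ge g(W_0)+g(W_1)$. The families
  $W'=(W_0\cup W_1,\,W_1)$ and $W''=(W_0,\,W_0\cap W_1)$ lie in the
  down-set $M_x$, and for both of them the subtracted term is again
  $|W_0\setminus W_1|$. Hence $f(W')+f(W'')\ge2f(W)$, so $W'$ also
  maximizes $f$. Since $W'\supseteq W$, we get $W'=W$, i.e.,
  $W_1\subseteq W_0$. This holds for every $y$, so $W$ is a
  down-set. \qed
\end{proof}

\begin{lemma}
\label{lem:sufficient}
  If all elements of $U$ are expanding, then $F_c$ is an FC-family.
\end{lemma}
\begin{proof}
  We show that the constant weight function $1$ is valid. Fix
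  $G\in\uce{F_c}$ and put
  \begin{align*}
    b^+&=|\{(S,x) : S\in G,\ x\in U\setminus S,\ S+x\notin G\}|,\\
    b^-&=|\{(Q,y) : Q\in G,\ y\in Q,\ Q-y\notin G\}|.
  \end{align*}
  The share of $G$ is $\sum_{S\in G}(|S|-|U\setminus S|)=b^--b^+$,
  since edges with both ends in $G$ cancel. So we must prove that
  $b^+\le b^-$.

  \smallskip
  If $T\subseteq U$ contains a member of $G$, it contains a largest
  one, denoted by $T^\circ$. For $S\in G$, let
  $$\Delta_S=\{J\subseteq U\setminus S : (S\cup J)^\circ=S\}.$$
  This is a down-set. If $S\subseteq Q$ are members of $G$, then
  $\Delta_Q\subseteq\Delta_S$, because $J\in\Delta_Q$ gives
  $(S\cup J)^\circ\subseteq Q\cap(S\cup J)=S$.

  Say that $x$ is \emph{loose} in $T$ if $T^\circ$ is defined and
  $x\in T\setminus T^\circ$. In that case put
  $$\varphi_x(T)=\frac{1}{|\{J\in\Delta_{T^\circ} : x\in J\}|},$$
  and otherwise put $\varphi_x(T)=0$. For fixed $S\in G$, the values
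  $\varphi_x(T)$ with $T^\circ=S$ add up to $1$ if $\{x\}\in\Delta_S$,
  and to $0$ otherwise. Also, $\{x\}\in\Delta_S$ means that $x\notin S$
  and $S+x\notin G$. Therefore $b^+=\sum_{x}\sum_T\varphi_x(T)$.

  \smallskip
  If $x$ is loose in $T$, then $T-x\in M_x$. Indeed, if
  $x\in A\subseteq T$ with $A\in F_c$, then $T^\circ\cup A\in G$ would
  be larger than $T^\circ$. Apply Lemma~\ref{lem:all-subfamilies} to
  the families $\{T-x : \varphi_x(T)>t\}$ and integrate over $t>0$.
  This gives
  $$\sum_T\varphi_x(T)\le\sum_{T}\sum_{y\notin T}
    \bigl(\varphi_x(T)-\varphi_x(T+y)\bigr)_+ .$$
  If $x$ is loose in both $T$ and $T+y$, then
  $\Delta_{(T+y)^\circ}\subseteq\Delta_{T^\circ}$ and the corresponding
  term vanishes. Hence
  \begin{equation}
    \label{eq:triples}
    b^+\le\sum_{(x,T,y)}\varphi_x(T),
  \end{equation}
  where the sum is over the triples in which $x$ is loose in $T$, but
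  not in $T+y$.

  \smallskip
  Assign to such a triple the pair $(Q,y)$ with $Q=(T+y)^\circ$. Then
  $x\in Q$. Also $y\in Q$, since otherwise $Q\subseteq T^\circ$. From
  $T^\circ\subseteq Q-y\subseteq T$ we get $T^\circ=(Q-y)^\circ$. So
  the sets $S=T^\circ$ and $R=(Q-y)\setminus S$ depend only on $(Q,y)$.
  Since $x\in R$, we have $Q-y\notin G$, and the pair $(Q,y)$ is
  counted by $b^-$.

  Now fix a pair $(Q,y)$ that arises in this way. Each of its triples
  has $x\in R$ and $T=(Q-y)\cup J$ with $J\in\Delta_Q$, so there are at
  most $|R|\,|\Delta_Q|$ of them. For any $J\in\Delta_Q$, a member of
  $G$ inside $(Q-y)\cup J$ lies in $Q$, hence in $Q-y$, hence in $S$.
  Thus $R\cup J\in\Delta_S$. As $\Delta_S$ is a down-set, each $x\in R$
  lies in at least $2^{|R|-1}|\Delta_Q|$ of its members. So the triples
  assigned to $(Q,y)$ contribute at most $|R|\,2^{1-|R|}\le1$ to
  (\ref{eq:triples}). It follows that $b^+\le b^-$. \qed
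\end{proof}

\section{Lower bounds}
\label{sec:lower}
In this section $F_c$ is an FC-family and $w$ is a valid weight
function, scaled so that $\sum_x w_x^2=1$. Let $T$, $Z$ and $E_x$ be as
in Lemma~\ref{lem:necessary}. Then $Z=\sum_y w_y\chi_y$, where
$\chi_y=1$ for $y\in T$ and $\chi_y=-1$ otherwise. For $A\in F_c$ put
$Z_A=\sum_{y\notin A}w_y\chi_y$. This variable is independent of the
event $A\subseteq T$, it satisfies $\E Z_A^2\le1$, and on that event
$Z=w(A)+Z_A$.

The idea is that very large values of $Z$ are too rare to matter in
Lemma~\ref{lem:necessary}. Once they are discarded, a member $A$ gains
nothing from having weight much above $\sqrt{2\ln|A|}$.

\begin{definition}
  For $0<t\le1/2$, the \emph{cut-off} $\lambda(t)$ is the unique
  $\lambda>\sqrt2$ with $\lambda e^{-\lambda^2/2}=t$.
\end{definition}

Both $\lambda e^{-\lambda^2/2}$ and $\lambda^2e^{-\lambda^2/2}$ decrease
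for $\lambda\ge\sqrt2$, and $\sqrt2/e>1/2$. So $\lambda(t)$ is well
defined and decreasing, while $t\lambda(t)$ is increasing. As $t\to0$,
we have $\lambda(t)^2=(2+o(1))\ln(1/t)$. For $z>\lambda\ge1$ we have
$z\le\lambda e^{\lambda(z-\lambda)}$, so Hoeffding's inequality gives
\begin{equation}
  \label{eq:tail}
  \E\bigl(Z\,\ind{Z>\lambda(t)}\bigr)\le t .
\end{equation}

\begin{theorem}
\label{thm:sum}
  Let $0<\delta<1$ and $\lambda_A=\lambda\bigl(\delta/(2|A|)\bigr)$.
  Every FC-family $F_c$ satisfies
  $$\sum_{A\in F_c}\frac{\lambda_A(\lambda_A+2)}{2^{|A|}}
    \ \ge\ \frac{1-\delta}{2}.$$
\end{theorem}
\begin{proof}
  For $x$ with $w_x>0$, put $\tau_x=\lambda(\delta w_x/2)$. By
  Lemma~\ref{lem:necessary}, inequality (\ref{eq:tail}) and the union
  bound,
  $$\frac{(1-\delta)w_x}{2}\le\tau_x\Pr[E_x,\ Z\le\tau_x]
    \le\tau_x\sum_{x\in A\in F_c}2^{-|A|}\Pr[w(A)+Z_A\le\tau_x].$$
  Multiplying by $w_x$ and summing over $x$ gives
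  $$\frac{1-\delta}{2}\le\sum_{A\in F_c}2^{-|A|}
    \sum_{x\in A,\ w_x>0}w_x\tau_x\Pr[w(A)+Z_A\le\tau_x].$$
  Fix $A$ and consider the inner sum.

  If $w_x<1/|A|$, then $w_x\tau_x\le\lambda_A/|A|$, since $t\lambda(t)$
  is increasing. These elements together contribute at most
  $\lambda_A$.

  If $w_x\ge1/|A|$, then $\tau_x\le\lambda_A$. These elements together
  contribute at most
  $$\lambda_A\,w(A)\Pr\bigl[w(A)\le\lambda_A+|Z_A|\bigr]
    \le\lambda_A\,\E(\lambda_A+|Z_A|)\le\lambda_A(\lambda_A+1).$$
  Adding the two contributions completes the proof. \qed
\end{proof}

On a small ground set, most supersets of a $k$-element set are
unusually large. They can be discarded as well, which gives a stronger
bound.

\begin{theorem}
\label{thm:small-ground}
  Let $F_c$ be an FC-family of $k$-element sets, let $n=|U|$ and let
  $\lambda=\lambda(1/(8k))$. If $k/\sqrt n\ge\lambda$, then
  $$|F_c|\ \ge\ \frac{2^{k-2}}{\lambda(\lambda+1)}\,
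    \exp\Bigl(\frac14\Bigl(\frac{k}{\sqrt n}-\lambda\Bigr)^2\Bigr).$$
\end{theorem}
\begin{proof}
  Put $X=\sum_xw_x\ind{E_x}$ and $Y=n^{-1/2}\sum_y\chi_y$. By
  Lemma~\ref{lem:necessary}, $\E(ZX)\ge1/2$. Since
  $0\le X\le w(U)\le\sqrt n\le k$, we have
  $$ZX\le kZ\,\ind{Z>\lambda}+k\lambda\,\ind{Y>\lambda}
    +\lambda X\,\ind{Z\le\lambda,\ Y\le\lambda}.$$
  By (\ref{eq:tail}) and Hoeffding's inequality, each of the first two
  terms has expectation at most $1/8$. In the third,
  $X\le\sum_{A\in F_c}w(A)\ind{A\subseteq T}$, and $A\subseteq T$
  together with $Z\le\lambda$ implies $w(A)\le\lambda+|Z_A|$. Hence
  $$\frac14\le\lambda\,2^{-k}\sum_{A\in F_c}
    \E\bigl((\lambda+|Z_A|)\,\ind{Y\le\lambda}\bigm|A\subseteq T\bigr).$$
  Given $A\subseteq T$, we have
  $Y=k/\sqrt n+n^{-1/2}\sum_{y\notin A}\chi_y$, so $Y\le\lambda$ has
  probability at most $\exp(-(k/\sqrt n-\lambda)^2/2)$. By the
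  Cauchy--Schwarz inequality, each summand is at most
  $(\lambda+1)\exp(-(k/\sqrt n-\lambda)^2/4)$, and the claim
  follows. \qed
\end{proof}

\section{Uniform families}
\label{sec:uniform}
As in \cite{mzv}, a \emph{uniform $nkm$-family} has $m$ members, each
of size $k$, and a union of size at most $n$. In this section
$r=k-1\ge1$ is the size of the members of a link. To show that an
element is expanding, we let each member of its link account for a part
of the boundary.

\begin{definition}
  Let $P$ be an $r$-element subset of $V$. The \emph{load} of $P$ on an
  edge $(S,y)$ of $\pow{V}$ is
  $$\ell_P(S,y)=\binom{r-1}{|P\setminus S|-1}^{-1}$$
  if $y\in P$, and $0$ otherwise.
\end{definition}

Loads lie in $[0,1]$. If $S\setminus P$ and
$j=|P\setminus S|\in\{1,\ldots,r\}$ are fixed, there are
$j\binom rj=r\binom{r-1}{j-1}$ edges $(S,y)$ with $y\in P$. We call
them a \emph{layer}. Each layer carries total load $r$, so
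\begin{equation}
  \label{eq:total}
  \sum_e\ell_P(e)=r^2\,2^{|V|-r}.
\end{equation}

\begin{lemma}
\label{lem:paths}
  Let $D'\subseteq D\subseteq\pow{V}$, where no member of $D$ contains
  $P$. Let $C$ be a set of edges that includes every edge $(S,y)$ with
  $T\subseteq S\subseteq T\cup P$ for some $T\in D'$. Then
  $$\sum_{e\in C\cap\partial D}\ell_P(e)\ge\frac{r}{2^r-1}\,|D'| .$$
\end{lemma}
\begin{proof}
  From every $T\subseteq V$, walk to $T\cup P$ by adding the elements
  of $P\setminus T$ in a uniformly random order. A given layer is used
  by at most $2^r-1$ walks, each of which uses one of its edges. By
  symmetry, all edges of the layer are used by the same expected number
  of walks. For an edge $e$ this number is therefore at most
  $(2^r-1)\,\ell_P(e)/r$. Every walk that starts in $D'$ ends outside
  $D$, so it uses an edge of $C\cap\partial D$. Taking expectations
  gives the claim. \qed
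\end{proof}

\subsection{Linear families}
A family is \emph{linear} if any two of its members share at most one
element. The \emph{degree} of an element is the number of members that
contain it. The \emph{incidence graph} joins each member to its
elements. Put $d_k=\lceil(2^r-1)/r\rceil$.

\begin{lemma}
\label{lem:linear}
  A linear family of $k$-element sets in which all elements have degree
  at least $d_k$ is an FC-family.
\end{lemma}
\begin{proof}
  The members of the link of $x$ are disjoint, so their loads on any
  edge add up to at most $1$. For $D\subseteq M_x$, apply
  Lemma~\ref{lem:paths} to each of them, with $D'=D$ and with $C$ the
  set of all edges. This gives
  $|\partial D|\ge d_kr|D|/(2^r-1)\ge|D|$. Now use
  Lemma~\ref{lem:sufficient}. \qed
\end{proof}

\begin{example}
  Since $d_3=2$, the lemma applies to the family with members
  $\{0,1,2\}$, $\{0,3,4\}$, $\{1,3,5\}$ and $\{2,4,5\}$. This is one of
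  the families checked by computer in \cite{mzv}, also with constant
  weights.
\end{example}

\begin{lemma}
\label{lem:forest}
  Let $k\ge4$. A family of $k$-element sets whose incidence graph is a
  forest, and whose degrees are at most $d_k$, is not an FC-family.
\end{lemma}
\begin{proof}
  Suppose that $w$ is valid for such a family $F_c$. The members of the
  link of $x$ are disjoint. So a uniformly random member of $M_x$
  contains each of their elements with probability
  $(2^{r-1}-1)/(2^r-1)$, and each other element of $U-x$ with
  probability $1/2$. Lemma~\ref{lem:necessary} therefore gives
  $(2^r-1)w_x\le\sum_{A\ni x}w(A-x)$. Multiplying by $w_x$ and summing,
  \begin{equation}
    \label{eq:quadratic}
    (2^r-1)\sum_xw_x^2\le\sum_{A\in F_c}\sum_{x\in A}w_x\,w(A-x).
  \end{equation}

  Root each tree of the forest at an element, and put
  $t=\sqrt{(d_k-1)r}$. Then $r\le t^2\le2^r-2$. Each member $A$ has one
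  parent $p$ and $r$ children. For children $c$ and $c'$, use
  $2w_pw_c\le w_p^2/t+tw_c^2$ and $2w_cw_{c'}\le w_c^2+w_{c'}^2$. The
  term of $A$ in (\ref{eq:quadratic}) is then at most
  $$\frac rt\,w_p^2+(t+r-1)\sum_{c\in A-p}w_c^2 .$$
  A root is the parent of at most $d_k$ members, and $d_kr/t\le2t$. Any
  other element is a child of one member and the parent of at most
  $d_k-1$. So the right side of (\ref{eq:quadratic}) is at most
  $(2t+r-1)\sum_xw_x^2$.

  It follows that $2^r-1\le2\sqrt{2^r-2}+r-1$, i.e.,
  $(\sqrt{2^r-2}-1)^2\le r-1$. This is false for $r=3$, as
  $(\sqrt6-1)^2>2$. It is also false for $r\ge4$, where
  $2^r-2\ge4(r-1)$. \qed
\end{proof}

\subsection{Random families}
The families of Lemma~\ref{lem:linear} have degrees of about $2^r/r$,
but linearity forces an exponentially large ground set. We now show
that almost the same degree suffices on fewer than $k^2$ elements.
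There the members of a link overlap, but their loads rarely add up to
much more than $1$.

Fix $0<\eta<1$. All asymptotic statements in this subsection are for
$k\to\infty$ with $\eta$ fixed. Put
$$N=\Bigl\lceil\frac{(1+\eta)^3k^2}{2\ln k}\Bigr\rceil,\quad n=N+1,\quad
  m=\Bigl\lceil(1+3\eta)\frac{2^r\,n}{rk}\Bigr\rceil,\quad
  h=\frac{(1+\eta)k}{2}.$$
Let $A_1,\ldots,A_m$ be independent, uniformly random $k$-element
subsets of an $n$-element set $U$.

\begin{definition}
  Fix $x\in U$. An edge $(S,y)$ of $\pow{(U-x)}$ is \emph{central} if
  $\bigl||S|-N/2\bigr|\le h$. Let $\ell_i=\ell_{A_i-x}$ if $x\in A_i$,
  and $\ell_i=0$ otherwise. The \emph{total load} of an edge $e$ is
  $L(e)=\sum_{i=1}^m\ell_i(e)$, and the \emph{overload} at $x$ is
  $$\Phi_x=\sum_{e\ \mathrm{central}}\bigl(L(e)-1-\eta\bigr)_+ .$$
\end{definition}

\begin{lemma}
\label{lem:overload}
  $\E\Phi_x=o(2^N)$.
\end{lemma}
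\begin{proof}
  Let $e=(S,y)$ be central, $s=|S|$ and $1\le j\le r$. The event
  $x\in A_i$ has probability $k/n$, and given this event, $P=A_i-x$ is
  a uniformly random $r$-element subset of $U-x$. The probability that
  $y\in P$ and $|P\setminus S|=j$ is then
  $$\frac rN\cdot\frac{\binom{s}{r-j}\binom{N-1-s}{j-1}}{\binom{N-1}{r-1}}
    =\frac rN\binom{r-1}{j-1}\frac{\binom{N-r}{s-r+j}}{\binom{N-1}{s}} .$$
  Since $r=o(N)$ and $h=o(N^{2/3})$, Stirling's formula gives,
  uniformly in $s$ and $j$,
  $$\binom{N-r}{s-r+j}=O\Bigl(\frac{2^{N-r}}{\sqrt N}\Bigr),\qquad
    \binom{N-1}{s}=\Omega\Bigl(\frac{2^{N}}{\sqrt N}\,e^{-2h^2/N}\Bigr).$$
  By the choice of parameters, $e^{2h^2/N}\le k^{1/(1+\eta)}$ and
  $mk/n=O(2^r/r)$. So the expected number of indices $i$ with
  $x,y\in A_i$ and $|(A_i-x)\setminus S|=j$ is at most
  $q\binom{r-1}{j-1}$, where $q$ does not depend on $e$ or $j$, and
  $$q=O\bigl(k^{1/(1+\eta)}/N\bigr)=o(1/k).$$
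  Each such index has $\ell_i(e)=\binom{r-1}{j-1}^{-1}$. Therefore
  $\E L(e)\le rq=o(1)$, and
  $$\mathrm{Var}\,L(e)\le\sum_i\E\,\ell_i(e)^2
    \le q\sum_{j=1}^r\binom{r-1}{j-1}^{-1}\le3q .$$
  For large $k$ we have $\E L(e)\le\eta/2$, and Chebyshev's inequality
  gives $\Pr[L(e)>\eta]\le12q/\eta^2$.

  \smallskip
  If $L(e)>1+\eta$, then $L(e)-\ell_i(e)>\eta$ for every $i$. Hence
  $$\bigl(L(e)-1-\eta\bigr)_+\le\sum_i\ell_i(e)\,\ind{L(e)-\ell_i(e)>\eta}.$$
  The variable $L(e)-\ell_i(e)$ is independent of $\ell_i(e)$ and is at
  most $L(e)$. So the right side has expectation at most
  $(12q/\eta^2)\,\E L(e)$. Summing over central edges and using
  (\ref{eq:total}),
  $$\E\Phi_x\le\frac{12q}{\eta^2}\cdot\frac{mk}{n}\cdot r^2\,2^{N-r}
    =O(qk\,2^N),$$
  which is $o(2^N)$. \qed
\end{proof}

\begin{theorem}
\label{thm:random}
  With probability tending to $1$, the sets $A_1,\ldots,A_m$ form an
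  FC-family with union $U$.
\end{theorem}
\begin{proof}
  By (\ref{eq:total}), replacing one $A_i$ changes $\Phi_x$ by at most
  $r^22^{N-r}$. Since $m=O(2^r)$, McDiarmid's inequality gives
  $$\Pr\bigl[\Phi_x\ge\E\Phi_x+2^N/k\bigr]
    \le\exp\Bigl(-\frac{2\cdot4^r}{mk^2r^4}\Bigr)=o(1/n).$$
  The number $d(x)$ of indices $i$ with $x\in A_i$ is binomial, with
  mean $(1+3\eta+o(1))2^r/r$. By Chebyshev's inequality, it is below
  $(1+2\eta)2^r/r$ with probability $O(r2^{-r})=o(1/n)$. So, by
  Lemma~\ref{lem:overload}, with probability tending to $1$ the bounds
  \begin{equation}
    \label{eq:good}
    \Phi_x=o(2^N)\quad\text{and}\quad d(x)\ge(1+2\eta)\,2^r/r
  \end{equation}
  hold uniformly for all $x\in U$. Assume that they do. Then the sets
  cover $U$, and by Lemma~\ref{lem:sufficient} it remains to show that
  every $x$ is expanding.

  \smallskip
  Let $D\subseteq M_x$ be a down-set. If $|D|\le2^{N-1}$, then
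  $|\partial D|\ge|D|$ by Proposition~\ref{prop:iso}.

  Consider the case $|D|>2^{N-1}$. Let $P=A_i-x$, where $x\in A_i$, and
  let $D'$ consist of those $T\in D$ for which $|T|\ge N/2-h$ and
  $|T\cup P|\le N/2+h$. For a uniformly random $T\subseteq U-x$, the
  means of $|T|$ and $|T\cup P|$ are $N/2$ and $N/2+r/2$. So violating
  either condition requires a deviation of at least $\eta k/2$. By
  Hoeffding's inequality, this has probability at most
  $2\exp(-\eta^2k^2/(2N))=o(1)$. Hence $|D'|\ge(1-o(1))|D|$, uniformly
  in $x$, $D$ and $i$.

  Apply Lemma~\ref{lem:paths} with $C$ the set of central edges, and
  sum over all $d(x)$ indices $i$. By (\ref{eq:good}),
  $$(1+\eta)|\partial D|+\Phi_x\ \ge\sum_{e\in C\cap\partial D}L(e)
    \ \ge\ (1+2\eta-o(1))\,|D| .$$
  Since $\Phi_x=o(|D|)$, it follows that $|\partial D|\ge|D|$ for large
  $k$. \qed
\end{proof}

\section{Smallest FC-families}
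\label{sec:main}
We can now answer the two questions from the introduction. First, from
4-element sets onwards, a finite list of FC-families is never
exhaustive.

\begin{theorem}
\label{thm:no-list}
  For every $k\ge4$ and every $n_0$ there is an FC-family $F_c$ of
  $k$-element sets such that $\closure{F_c}$ contains no FC-family
  whose union has at most $n_0$ elements. In particular, there are
  infinitely many non-isomorphic inclusion-minimal FC-families of
  $k$-element sets.
\end{theorem}
\begin{proof}
  Assume that $n_0\ge2$. For all $a,b,g\ge2$ there is a finite
  bipartite graph of girth $2g$ with all degrees equal to $a$ on one
  side and to $b$ on the other \cite{flsuw}. Take $a=d_k$, $b=k$ and
  $g=n_0+1$. The graph is the incidence graph of a linear family $F_c$
  of $k$-element sets with all degrees $d_k$. By
  Lemma~\ref{lem:linear}, $F_c$ is an FC-family.

  Suppose that $H\subseteq\closure{F_c}$ is an FC-family with
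  $|\bigcup H|\le n_0$. Let $F'$ consist of the members of $F_c$
  contained in $\bigcup H$. Then $H\subseteq\closure{F'}$ and
  $\bigcup F'=\bigcup H$, so $F'$ is an FC-family. A cycle in its
  incidence graph would have length at most $2n_0$, so that graph is a
  forest. This contradicts Lemma~\ref{lem:forest}.

  For the last claim, take a minimal FC-subfamily of $F_c$. Its union
  has more than $n_0$ elements, and $n_0$ is arbitrary. \qed
\end{proof}

We finish with the main result.

\begin{theorem}
\label{thm:main}
  For every $0<\varepsilon<1$ and all sufficiently large $k$, the
  following hold.
  \begin{enumerate}
  \item Every FC-family $F_c$ whose members all have at least $k$
    elements satisfies
    $$\sum_{A\in F_c}\frac{\ln|A|}{2^{|A|}}\ge\frac{1-\varepsilon}{4},
      \qquad\text{and so}\qquad
      |F_c|\ge(1-\varepsilon)\frac{2^{k-2}}{\ln k}.$$
  \item Some uniform $nkm$-family with
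    $$m\le(1+\varepsilon)\frac{2^{k-2}}{\ln k}\qquad\text{and}\qquad
      n\le(1+\varepsilon)\frac{k^2}{2\ln k}$$
    is an FC-family.
  \item If a uniform $nkm$-family with
    $n\le(1-\varepsilon)k^2/(2\ln k)$ is an FC-family, then
    $m\ge k^{\varepsilon^2/9}\,2^k$.
  \end{enumerate}
  In particular, $m(k)=(1+o(1))\,2^{k-2}/\ln k$.
\end{theorem}
\begin{proof}
  For part 1, apply Theorem~\ref{thm:sum} with $\delta=\varepsilon/2$.
  For this fixed $\delta$, we have
  $\lambda_A(\lambda_A+2)=(2+o(1))\ln|A|$ as $|A|\to\infty$, which
  gives the first inequality for large $k$. The second follows because
  $2^{-s}\ln s$ decreases on the integers $s\ge2$.

  For part 2, choose $\eta$ with $(1+3\eta)(1+\eta)^3<1+\varepsilon$.
  Theorem~\ref{thm:random} gives an FC-family of $k$-element sets on
  $((1+\eta)^3+o(1))\,k^2/(2\ln k)$ elements, with at most
  $((1+3\eta)(1+\eta)^3+o(1))\,2^{k-2}/\ln k$ distinct members.

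  For part 3, we may take $n$ to be the size of the union. Then
  $k/\sqrt n\ge(1+\varepsilon/2)\sqrt{2\ln k}$, while
  $\lambda(1/(8k))=(1+o(1))\sqrt{2\ln k}$. So
  Theorem~\ref{thm:small-ground} applies, and it gives
  $m\ge k^{\varepsilon^2/8-o(1)}\,2^k$. \qed
\end{proof}

\section{Conclusions and further work}
\label{sec:conclusions}
We have determined asymptotically how few $k$-element sets can force an
abundant element in their union. The answer, $2^{k-2}/\ln k$, is
roughly the square root of the bound that follows from the theorem of
Gao and Yu. It also shows that the short configurations of \cite{mzv}
have no analogue for large $k$, whatever weights or search procedure
are used. Both this limitation and Theorem~\ref{thm:no-list} concern
abundant elements inside the given configuration, so neither is
evidence against Frankl's conjecture.

The formula says little about small $k$, and the exact values of $m(k)$
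there seem a suitable task for a verified search. For large $k$, it
would be interesting to find the next term of the asymptotics, and to
replace the random family of Theorem~\ref{thm:random} by an explicit
one.

\end{document}
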